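# Sharp Bounds for Goodness-of-fit to a Translation/Scale Class of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A density $f_0$ on the real line is known up to translation ($d=1$), or up to translation and scale ($d=2$). We study the minimax $L_1$ risk of this model and the $L_1$ distance at which every specified alternative becomes detectable. Let $\bar b_m$ be the least expected $L_1$ error at $f_0$ of a kernel estimate from $m$ observations, for a fixed non-negative, symmetric, Lipschitz kernel of bounded support. Both quantities are at most of order $\inf_{m\ge n}(\bar b_m+\sqrt{\log m/n})$. This order is attained in the worst case over the shapes whose kernel errors obey a given regularly decreasing bound, polynomially slower than $m^{-1/3}$. Under the bound $\bar b_m\le Am^{-\gamma}$, with $A$ large, the worst case is asymptotic to $\sqrt{d(1/\gamma-3)\log n/n}$ for $\gamma<1/3$, and has order $n^{-1/2}$ for $1/3\le\gamma\le2/5$. The shape-free guarantee of Cao & Lugosi for simple hypotheses does not extend to translation/scale classes, whatever test is used, even for scale mixtures of normal densities.

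Key words: goodness-of-fit test, kernel density estimator, minimax lower bound, total variation, translation/scale class

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $f_0$ be a known density, which we call the shape. Write $\mathcal F_1(f_0)$ for the class of its translates and $\mathcal F_2(f_0)$ for the class of its scaled translates. We consider the hypothesis $f\in\mathcal F_d(f_0)$.

Fix a symmetric Lipschitz density $K$ supported in $[-1/2,1/2]$. Let $f_{m,h}$ be the kernel estimate with $m$ observations and smoothing factor $h$. With $\|\cdot\|$ denoting the $L_1$ norm, put
$$\bar b_m(f_0)=\inf_{h>0}\mathbb E_{f_0}\|f_{m,h}-f_0\| .$$
This number is invariant under translation and scaling.

Cao & Lugosi (2005) construct tests for these classes whose guarantees are governed by $\bar b_n(f_0)$, which may tend to zero very slowly. For a simple hypothesis they remove the dependence on the shape: after a transformation of the data, $\bar b_n$ is replaced by a constant times $n^{-2/5}$ (their corollary 5). At the end of their section 4.2 they suggest, without stating a bound, that a data-dependent transformation can serve the same purpose for a translation/scale class. We determine how much can be gained by this or any other method.

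Two quantities measure what is possible. The first is the minimax risk
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|,$$
which bounds from below the worst-case error of every transformed kernel estimate. For the second, fix $\alpha\in(0,1/2)$ and write $D(g,\mathcal F)=\inf_{f\in\mathcal F}\|g-f\|$. The detection radius is
$$\rho_n(\mathcal F)=\sup\{D(g,\mathcal F):\text{ no level-}\alpha\text{ test of }\mathcal F\text{ has power at least }1-\alpha\text{ at }g\}.$$
The test may be designed for the density $g$, so a lower bound for $\rho_n$ applies to all goodness-of-fit tests. For a simple hypothesis, $\rho_n=O(n^{-1/2})$ uniformly in $f_0$.

We show that both quantities are at most a constant times
$$\inf_{m\ge n}\Big(\bar b_m(f_0)+\sqrt{\frac{\log m}{n}}\Big),$$
and that this is optimal over the shapes whose kernel errors obey a prescribed slow bound. Thus knowledge of the shape gives an exponential saving in sample size over the kernel estimate, and in general no more. For $\gamma<1/3$ and large $A$ we find the exact constant:
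$$\sup\{R_n(\mathcal F_d(f_0)):\ \bar b_m(f_0)\le Am^{-\gamma}\text{ for all }m\}\sim\sqrt{d\Big(\frac1\gamma-3\Big)\frac{\log n}{n}} .$$
The same holds for $\rho_n$. At $\gamma=1/3$ the logarithm disappears. No separate smoothness or moment condition is imposed. The lower bounds concern the worst shape for each $n$, and one fixed shape attains them along a subsequence.

Entropy bounds for the risk go back to LeCam (1973) and Yatracos (1985). They do not apply directly here, because kernel errors do not control how far apart the pieces of $f_0$ lie. Translation models with specified singularities are treated by Ibragimov & Has'minskii (1981), and particular translation models under $L_1$ loss by Baraud (2021). Arbitrarily slow rates over large non-parametric classes are due to Devroye (1983).

The closest lower bound that we know is that of Compton & Valiant (2025). Using random step densities, they show that the two-point testing rate for a location parameter can be unattainable for a known symmetric shape, although it is nearly attainable for unimodal shapes. Our examples also rely on fine structure that decorrelates under small shifts. What we add are matching bounds in $L_1$, for testing and estimation, with the threshold $1/3$ and the exact constant.

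Section 2 states the general bounds and proves the upper one. Section 3 contains the construction for the lower bound. Section 4 treats slow kernel rates, polynomial kernel rates and unimodal shapes. We do not address computation.

## 2. General results

For an increasing affine map $\tau(x)=sx+a$, write $f^\tau(x)=sf(sx+a)$. We use $f(B)=\int_Bf$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then $H^2\le\|f-g\|\le2H$ and, by the Cauchy–Schwarz inequality,
$$\int_B|f-g|\le H\big(2\sqrt{f(B)}+H\big).\tag{1}$$
The standard normal density is $\varphi$. The positive constants $c,C$ may change from line to line. For a sequence $\beta=(\beta_m)$, define
$$\epsilon_n(\beta)=\inf_{m\ge n}\Big(\beta_m+\sqrt{\frac{\log m}{n}}\Big),\qquad \mathcal D(\beta)=\{f_0:\bar b_m(f_0)\le\beta_m\text{ for all }m\}.$$

**Theorem 1**
*Let $f_0$ be any density, $\mathcal F=\mathcal F_d(f_0)$, $n\ge2$ and $\epsilon_n=\epsilon_n(\bar b(f_0))$. Then*
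$$R_n(\mathcal F)\le C\epsilon_n,\qquad\rho_n(\mathcal F)\le C\epsilon_n ,$$
*where $C$ depends only on $K$ and $\alpha$. Moreover, given any density estimate $\tilde f$ based on the first $\lfloor n/2\rfloor$ observations, there is a level-$\alpha$ test with power at least $1-\alpha$ at every $f$ such that $D(f,\mathcal F)\ge C(\epsilon_n+\mathbb E_f\|\tilde f-f\|)$.*

The last assertion gives a test that does not need to know the alternative. For the converse, call $\beta$ *admissible* if

- $\beta_m$ is non-increasing and tends to zero;
- $m^\gamma\beta_m$ is eventually non-decreasing for some $\gamma\in(0,1/3)$;
- $\bar b_m(\varphi)<\beta_m$ for all $m$.

Since $\bar b_m(\varphi)=O(m^{-2/5})$, the third condition can be met by multiplying $\beta$ by a constant.

**Theorem 2**
*Let $\beta$ be admissible and $d\in\{1,2\}$. There is $c>0$, depending only on $\gamma$, such that for every large $n$ some $f_0\in\mathcal D(\beta)$ satisfies*
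$$R_n(\mathcal F_d(f_0))\ge c\,\epsilon_n(\beta),\qquad\rho_n(\mathcal F_d(f_0))\ge c\,\epsilon_n(\beta).$$
*There is also one continuous $f_0\in\mathcal D(\beta)$, with $\varphi/2\le f_0\le2\varphi$, that satisfies both inequalities for infinitely many $n$.*

The upper bounds use two standard selection results. In both, $k$ observations are drawn from an arbitrary density $f$, and $C$ is universal.

First, let $\mathcal V\subset L_1(B)$ be contained in a union of $M$ linear spaces of dimension at most three. There is an estimate $\hat v\in\mathcal V$ with
$$\mathbb E\int_B|\hat v-f|\le C\Big(\inf_{v\in\mathcal V}\int_B|v-f|+\sqrt{\frac{f(B)\log 2M}{k}}+\frac1k\Big).\tag{2}$$
This is the minimum-distance estimate of Yatracos (1985); see Devroye & Lugosi (2001, chapters 3, 4 and 6). The sets $\{v>v'\}$ that define it have VC dimension $O(\log2M)$. The factor $f(B)$ comes from applying the VC bound conditionally on the number of observations in $B$.

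Second, among densities $f_1,\dots,f_M$ one can select $\hat f$ so that, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$H^2(\hat f,f)\le C\Big(\min_jH^2(f_j,f)+\frac{\log M+t}{k}\Big)\tag{3}$$
(Birgé, 2006; Baraud, 2011).

The next lemma reduces the class to a short list. It is a sample compression argument in the sense of Ashtiani et al. (2020).

**Lemma 1**
*Let $m\ge k\ge2$. From $k$ observations one can form a list of at most $2m^6$ members of $\mathcal F_d(f_0)$ with the following property. If $f\in\mathcal F_d(f_0)$ and $t\ge1$, then with probability at least $1-2e^{-t}$ some listed density is within $C(\bar b_m(f_0)+t/k)$ of $f$.*

*Proof.* Put $\eta=\bar b_m(f_0)+1/k$. Some realization $\phi$ of a kernel estimate with $m$ points satisfies $\|\phi-f_0\|\le\eta$. Choose the unit of length so that its smoothing factor is one. Then $\sup\phi\le C$, $\|\phi'\|\le C$, and $\phi$ vanishes outside a union $U$ of $m$ unit intervals. Let $\Gamma$ be a $1/k$-net of $U$ with at most $mk$ points.

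For $d=2$, list $f_0$ and all $f_0^{\hat\tau}$ such that $\hat\tau$ maps two distinct observations into $\Gamma$. For $d=1$, use the translations that map one observation into $\Gamma$.

Let $f=f_0^\tau$, so that the variables $Z_i=\tau(X_i)$ have density $f_0$. We may assume that $\eta+t/k$ is smaller than a suitable constant, as otherwise the claim is trivial. Let $I$ be the convex hull of those $Z_i$ that lie in $U$. The leftmost and rightmost parts of $U$ of $f_0$-mass $t/k$ both contain a point $Z_i$ with probability at least $1-2e^{-t}$. On this event $\phi(I^c)\le\eta+2t/k$. As $\phi$ is bounded, $I$ then has length at least $c$.

For some listed $\hat\tau$, the map $\omega=\hat\tau\circ\tau^{-1}$ moves both ends of $I$ by at most $1/k$. It therefore moves every point of $I$ by at most $1/k$, and its slope is $1+O(1/k)$. Hence $\int_I|\phi^\omega-\phi|\le C/k$. Both functions are densities, so
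$$\|f_0^{\hat\tau}-f\|=\|f_0^\omega-f_0\|\le2\eta+2\int(\phi-\phi^\omega)_+\le2\eta+\frac Ck+2\phi(I^c).\qquad\square$$

**Lemma 2**
*Let $\hat f$ take values in $\mathcal F$, use the first $\lfloor n/2\rfloor$ observations, and have risk at most $\epsilon$ on $\mathcal F$, where $\epsilon\ge n^{-1/2}$. Then the last assertion of theorem 1 holds with $\epsilon$ in place of $\epsilon_n$, and $\rho_n(\mathcal F)\le C\epsilon$.*

*Proof.* Let $P'$ be the empirical measure of the remaining observations. Put $B=\{\tilde f>\hat f\}$ and $T=P'(B)-\hat f(B)$. Under the hypothesis $\mathbb E|T|\le2\epsilon$, so rejecting when $T>2\epsilon/\alpha$ gives level $\alpha$. For any $f$,
$$T\ge\tfrac12D(f,\mathcal F)-\|\tilde f-f\|-|P'(B)-f(B)| ,$$
and Markov's inequality gives the power. To bound $\rho_n$, take $\tilde f=g$. $\square$

*Proof of theorem 1.* We may assume $n\ge8$. Fix $m\ge n$. Form the list of lemma 1 from $\lfloor n/4\rfloor$ observations, and select from it by (2), with $B=\mathbb R$, using $\lfloor n/4\rfloor$ others. The risk is at most $C(\bar b_m+\sqrt{\log m/n})$. Optimize over $m$ and apply lemma 2. $\square$

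## 3. Chirped densities

We perturb a smooth density by an oscillation with quadratic phase. Such signals, called chirps, are used in radar because they are almost orthogonal to their own translates (Klauder et al., 1960). If $\psi$ and $\psi'$ are integrable, integration by parts and the boundedness of the Fresnel integrals give
$$\Big|\int\psi(x)e^{i(ux^2+vx)}dx\Big|\le\frac{C\|\psi'\|}{\sqrt{|u|}},\qquad\Big|\int\psi(x)e^{ivx}dx\Big|\le\frac{\|\psi'\|}{|v|}.\tag{4}$$

Call a density $g$ *regular* if $g/\varphi$ lies between two positive constants and has two continuous derivatives of at most polynomial growth. Fix a regular $g$. Fix also a real trigonometric polynomial $S$ with $|S|\le1$, mean zero and mean square $\sigma^2>0$. Fejér means of a square wave show that $\sigma^2$ can be arbitrarily close to one. Define
$$\chi(x)=S(Nx^2),\qquad f_0=g\Big(1+\delta\Big(\chi-\int g\chi\Big)\Big).\tag{5}$$
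For small $\delta$ this is again a regular density. The parameters depend on $n$. We assume that, for some fixed $\varepsilon>0$ and all large $n$,
$$\delta\to0,\qquad\lambda:=n\delta^2\to\infty,\qquad2d\log(N/\sqrt n)\ge(1+4\varepsilon)\lambda .\tag{6}$$
Implied constants in this section may depend on $g$, $S$ and $\varepsilon$.

**Lemma 3**
*Under* (6), *the class $\mathcal F=\mathcal F_d(f_0)$ has the following properties.*

(i) *Some mixture of the laws $f^{\otimes n}$, $f\in\mathcal F$, is within $o(1)$ of $g^{\otimes n}$ in $L_1$.*

(ii) $D(g,\mathcal F)\ge(\sigma^2-o(1))\delta$.

(iii) $R_n(\mathcal F)\ge(\sigma^2-o(1))\delta$.

*In particular, $\rho_n(\mathcal F)\ge(\sigma^2-o(1))\delta$.*

*Proof.* We prove (i) for the larger sample size $k=\lfloor(1+\varepsilon)n\rfloor$, by the truncated second moment method (see Ingster & Suslina, 2003).

Let $\Theta$ consist of the maps $\tau(x)=sx+a$ for which $s^2-1$ and $2as$ are integer multiples of $\lambda^3/N$ and have absolute value at most $1/(\lambda\sqrt n)$. For $d=1$ we require $s=1$. The size $M$ of $\Theta$ satisfies, for large $n$,
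$$\log M\ge d\log\frac{N}{\lambda^4\sqrt n}\ge(1+3\varepsilon)\frac\lambda2 .$$
Put
$$\psi_\tau=\chi\circ\tau-\int g\cdot(\chi\circ\tau),\qquad p_\tau=g(1+\delta\psi_\tau).$$
Regularity gives $H(g^\tau,g)=O(|s-1|+|a|)=o(n^{-1/2})$, uniformly on $\Theta$. The centring constants in $p_\tau$ and $f_0^\tau$ differ by at most $\|g^\tau-g\|$. Hence $H(p_\tau,f_0^\tau)=o(n^{-1/2})$, and the $k$-fold products are within $o(1)$ of each other. We may therefore work with $p_\tau$.

Expand $S$ in exponentials. By (4), uniformly on $\Theta$,
$$\sup|\psi_\tau|\le1+o(1),\qquad\int g\psi_\tau^2=\sigma^2+o(1).$$
For $\tau\ne\tau'$, the product $(\chi\circ\tau)(\chi\circ\tau')$ is a fixed finite combination of exponentials with phases $N(j\tau(x)^2-l\tau'(x)^2)$, where $j,l\neq0$. Write such a phase as $ux^2+vx$ plus a constant. If $j\ne l$, then $|u|\ge N/2$. If $j=l$, then either $|u|\ge\lambda^3$, or $u=0$ and $|v|\ge\lambda^3$. Since $N\ge e^{\lambda/4}$, (4) gives $\int g\psi_\tau\psi_{\tau'}=O(\lambda^{-3/2})$. The likelihood ratios $L_\tau=\prod_{i\le k}(1+\delta\psi_\tau(X_i))$ thus satisfy
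$$\mathbb E_gL_\tau L_{\tau'}=\big(1+O(\delta^2\lambda^{-3/2})\big)^k=1+o(1),\qquad\tau\ne\tau'.$$

Under $p_\tau$, the variable $\log L_\tau$ has mean at most $(1+\varepsilon+o(1))\lambda/2$ and variance $O(\lambda)$. So $L_\tau\le t:=e^{(1+2\varepsilon)\lambda/2}$ with $p_\tau$-probability $1-o(1)$. Let $L$ be the average of the $L_\tau$, and $L'$ the average of the $L_\tau\mathbb I\{L_\tau\le t\}$. Then
$$\mathbb E_gL'=1-o(1),\qquad\mathbb E_gL'^2\le1+o(1)+t/M=1+o(1).$$
Hence $\mathbb E_g|L'-1|\to0$ and $\mathbb E_g(L-L')\to0$, which proves (i).

For (ii), note that $D(g,\mathcal F)\ge\inf_\tau\|g^\tau-f_0\|$, where $\tau$ ranges over all increasing affine maps. Only maps with $\|g^\tau-g\|\le3\delta$ need to be considered. Comparing distribution functions at $0$ and $1$ shows that these have $|s-1|+|a|=O(\delta)$. Thus, in $L_1$,
$$g^\tau-g=ag'+(s-1)(xg)'+o(\delta).$$
By (4) and approximation, the integral of $\chi$ against any fixed integrable function tends to zero. Therefore
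$$\|f_0-g^\tau\|\ge\int(f_0-g)\chi-\int(g^\tau-g)\chi=(\sigma^2+o(1))\delta .$$

For (iii), draw $\tau$ uniformly from $\Theta$, and then $k$ observations from $p_\tau$. Let $\hat f$ use the first $n$ of them, and let $\hat\psi$ be $(\hat f-g)/(\delta g)$ truncated to $[-2,2]$. Then $\|\hat f-p_\tau\|\ge\delta\int g|\hat\psi-\psi_\tau|$, so
$$\sup|\psi_\tau|\cdot\|\hat f-p_\tau\|\ge\delta\int g\psi_\tau^2-W,\qquad W=\int(p_\tau-g)\hat\psi .$$
Let $W'$ be the average of $\hat\psi-\int g\hat\psi$ over the last $k-n$ observations. Under $g^{\otimes k}$ we have $W'=O_P(n^{-1/2})=o_P(\delta)$. By the first part, $W'=o_P(\delta)$ under the mixture too. Under the mixture also $W'-W=O_P(n^{-1/2})$. Hence $W=o_P(\delta)$, and $\|\hat f-p_\tau\|\ge(\sigma^2-o_P(1))\delta$. This statement in probability carries over from $p_\tau$ to $f_0^\tau$, and (iii) follows. $\square$

We next check when the shape (5) belongs to $\mathcal D(\beta)$. Coupling two samples coordinate by coordinate (the embedding device of Devroye, 1987) gives
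$$|\bar b_m(f)-\bar b_m(g)|\le2\|f-g\|.\tag{7}$$

**Lemma 4**
*Let $\beta$ be admissible, and let $\bar b_m(g)<\beta_m$ for all $m$. Assume* (6) *with $N=m_*/n$, where $m_*$ is an integer with $\beta_{m_*}\ge5\delta$. Then, for large $n$, $\bar b_m(f_0)<\beta_m$ for all $m$.*

*Proof.* For a regular density $f\le C\varphi$ and $h\le1$, the usual bounds on bias and standard deviation give
$$\mathbb E\|f_{m,h}-f\|\le C\big(h^2\|f''\|+(mh)^{-1/2}\big).$$
In particular $\bar b_m(g)=O(m^{-2/5})$, so $\bar b_m(g)\le\beta_m/2$ beyond some fixed index $m'$.

For $m\le m'$ the claim follows from (7) and $\delta\to0$. For $m'<m\le m_*$ it follows from (7), because $2\|f_0-g\|\le(2+o(1))\delta<\beta_m/2$. Finally, $\|f_0''\|\le C\delta N^2$ and $N=\delta^2m_*/\lambda$. For $m>m_*$ this gives
$$\bar b_m(f_0)\le C(\delta N^2)^{1/5}m^{-2/5}=C\lambda^{-2/5}\delta\Big(\frac{m_*}{m}\Big)^{2/5}<\beta_{m_*}\Big(\frac{m_*}{m}\Big)^{\gamma}\le\beta_m.\qquad\square$$

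*Proof of theorem 2.* Let $m_*$ be the largest $m$ with $\beta_m\ge\sqrt{\log m/n}$. Fix $p\in(3/2,1/(2\gamma))$. As $m^\gamma\beta_m$ is bounded away from zero, $m_*\ge n^p$ for large $n$. The choice $m=m_*+1$ shows that $\epsilon_n(\beta)\le3\sqrt{\log m_*/n}$.

Take $S=\cos$, $N=m_*/n$ and $\delta=c_0\sqrt{\log m_*/n}$, where $c_0\le1/5$ and $c_0^2<2-3/p$. Then $5\delta\le\beta_{m_*}\to0$, and
$$\lambda=c_0^2\log m_*,\qquad2\log(N/\sqrt n)\ge(2-3/p)\log m_* .$$
So (6) holds, and lemmas 3 and 4 with $g=\varphi$ prove the first assertion.

For the second, put $g_0=\varphi$ and $n_0=1$. Obtain $g_i$ from $g_{i-1}$ by the same construction at a sample size $n_i>n_{i-1}$. Choose $n_i$ so large that the $o(1)$ terms of lemma 3 are below $1/i$, the conclusion of lemma 4 holds, and
$$\sup|g_i/g_{i-1}-1|\le4^{-i}n_{i-1}^{-2}.$$
The ratios $g_i/\varphi$ converge uniformly. The limit density $f_0$ is continuous, lies between $\varphi/2$ and $2\varphi$, and belongs to $\mathcal D(\beta)$ by (7). Moreover $\|f_0-g_i\|\le n_i^{-2}$. At sample size $n_i$, replacing $g_i$ by $f_0$ therefore changes all distances, risks and laws of the sample by $O(1/n_i)$. The conclusions of lemma 3 are unaffected. $\square$

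## 4. Applications

### 4.1. Slow kernel rates

**Corollary 1**
*Let $d\in\{1,2\}$.*

(a) *For every positive sequence $a_n\to0$ there is a continuous density $f_0$ between $\varphi/2$ and $2\varphi$ such that, for infinitely many $n$, both $R_n(\mathcal F_d(f_0))$ and $\rho_n(\mathcal F_d(f_0))$ exceed $a_n$.*

(b) *Let $\beta_m=A(1+\log m)^{-\kappa}$, with $\kappa>0$ and $A$ large. The suprema of $R_n$ and $\rho_n$ over $f_0\in\mathcal D(\beta)$ have order $n^{-\kappa/(2\kappa+1)}$.*

On this logarithmic scale, the rate $n^{-2/5}$ of the transformed test for simple hypotheses can thus be guaranteed exactly when $\kappa\ge2$.

*Proof.* Part (b) follows from theorems 1 and 2 by computing $\epsilon_n(\beta)$. For (a), note that $\epsilon_n(\beta)\ge\min(1,\beta_{\lceil e^n\rceil})$. Choose $\beta'_m\downarrow0$ with $\beta'_{\lceil e^n\rceil}\ge\sqrt{a_n}$. For large $A$, the majorant $\beta_m=A\max_{j\le m}\beta'_j(j/m)^{1/4}$ is admissible, and theorem 2 applies. $\square$

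### 4.2. Polynomial kernel rates

We now take $\beta_m=Am^{-\gamma}$. For $\gamma>2/5$ the set $\mathcal D(\beta)$ is empty (Devroye & Györfi, 1985). Constants in this section may depend on $A$ and $\gamma$, but not on the shape.

**Theorem 3**
*Let $0<\gamma\le2/5$, and let $A$ be so large that $\bar b_m(\varphi)<Am^{-\gamma}$ for all $m$. Let $R_n^*$ and $\rho_n^*$ be the suprema of $R_n(\mathcal F_d(f_0))$ and $\rho_n(\mathcal F_d(f_0))$ over $f_0\in\mathcal D(\beta)$.*

(a) *If $\gamma<1/3$, then*
$$R_n^*\sim\rho_n^*\sim\sqrt{d\Big(\frac1\gamma-3\Big)\frac{\log n}{n}} .$$
*One continuous shape in $\mathcal D(\beta)$ attains both asymptotic values along a subsequence.*

(b) *If $\gamma\ge1/3$, then $R_n^*$ and $\rho_n^*$ have order $n^{-1/2}$.*

The upper bounds require a precise count of the members of the class near a given one. A small piece of mass very far away may react strongly to a change of scale, so we count between two quantiles only. By Kolmogorov distance we mean the supremum distance between distribution functions.

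**Lemma 5**
*Let $\gamma\le1/3$, $f\in\mathcal D(\beta)$ and $0<\mu\le1/4$. Let $I$ be an interval that leaves $f$-mass $\mu$ on each side. Suppose that $0<\eta\le r\le c\mu^{1+1/\gamma}$, with $c$ small enough. Let $\mathcal G$ consist of the members of $\mathcal F_d(f)$ within Kolmogorov distance $r$ of $f$. Then $\mathcal G$ is totally bounded in $L_1$. Moreover, there are at most*
$$C\big(r\,\mu^{-1-1/\gamma}\,\eta^{2-1/\gamma}\big)^d$$
*linear subspaces of $L_1(I)$, of dimension at most three, such that each member of $\mathcal G$ is within $\eta$ of one of them in $L_1(I)$.*

*Proof.* Put $\eta_m=2Am^{-\gamma}$, and choose $h_m$ with $\mathbb E\|f_{m,h_m}-f\|\le\eta_m$. Let $\phi_m$ be a realization with $\|\phi_m-f\|\le\eta_m$. By Jensen's inequality, $\|f*K_{h_m}-f\|\le\eta_m$, where $K_h=K(\cdot/h)/h$.

Let $m_0$ be the first index with $\eta_{m_0}\le1/4$. The statement is invariant under changes of scale, so assume $h_{m_0}=1$. Comparison with $\phi_{m_0}$ shows that
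$$\int\min(f,\sup K)\ge7/8,\tag{8}$$
and that some unit interval has mass at least $7/(8m_0)$. By (8), the length of $I$ is bounded below by a constant.

*Step 1: the smoothing factors.* We show that, for all $m$ beyond a constant $m_1$,
$$cm^{2\gamma-1}\le h_m\le C.\tag{9}$$
The unit interval just found gives $7/(8m_0)\le\sup K/h_m+\eta_m$, which is the upper bound.

For the lower bound, let $\xi_i=K_h(x-X_i)$. Symmetrization and Khintchine's inequality give
$$2\mathbb E\Big|\sum_{i\le m}(\xi_i-\mathbb E\xi_i)\Big|\ge c\,\mathbb E\Big(\sum_{i\le m}\xi_i^2\Big)^{1/2}-\sqrt m\,\mathbb E\xi_1 .$$
Take an interval $J$ on which $K\ge c$, and let $\nu$ count the observations in $x-hJ$. Then $\sum\xi_i^2\ge c\nu/h^2$. Hölder's inequality gives $\mathbb E\sqrt\nu\ge\mathbb E\nu/\sqrt{1+\mathbb E\nu}$. Also $\mathbb E\nu\ge mw(x)$, where $w(x)=\int_{x-hJ}\min(f,\sup K)$. Here $w\le Ch$, and $\int w\ge ch$ by (8). Integrating over $x$, we get
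$$2\mathbb E\|f_{m,h}-f*K_h\|\ge c(1+mh)^{-1/2}-m^{-1/2}.$$
At $h=h_m$ the left side is at most $4\eta_m$, and (9) follows.

*Step 2: the displacement on $I$.* Take the least $m\ge m_1$ with $\eta_m\le\mu$. By (9), the support of $\phi_m$ is covered by $C\mu^{-1/\gamma}$ unit intervals. It carries all but $\mu/2$ of the mass of $f$. Hence on each side of $I$ there is an interval of length at most one and mass at least $\pi_0=c\mu^{1+1/\gamma}$.

Let $f^\tau\in\mathcal G$, so that $|F\circ\tau-F|\le r$ for the distribution function $F$ of $f$. Put $\Delta=2r/\pi_0$. Suppose that $|\tau(x)-x|>\Delta$ throughout one of the two intervals. That interval is then covered by $\lceil1/\Delta\rceil$ intervals of mass at most $r$. Its mass is at most $\pi_0/2+r<\pi_0$, a contradiction.

So $|\tau(x)-x|\le\Delta$ at a point on each side of $I$, and therefore on all of $I$. As $\Delta$ is small, the slope of $\tau$ lies in $[1/2,2]$. The maps $\tau$ thus range in a compact set, and $\mathcal G$ is totally bounded.

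*Step 3: a smooth approximation.* We use a Fourier division argument as in Shapiro (1968). Let $Q(x)=e^{-|x|}/2$ and $G(x)=\int_{|x|}^\infty(y-|x|)K(y)dy$. Their Fourier transforms are $\hat Q(u)=1/(1+u^2)$ and $\hat G(u)=(1-\hat K(u))/u^2$. Therefore
$$\frac{1-\hat K}{1-\hat Q}=1-\hat K+\hat G .$$
The right side is positive everywhere and tends to one at infinity. By Wiener's lemma, its reciprocal is the transform of a finite signed measure. Hence $\|f-f*Q_h\|\le C\|f-f*K_h\|$ for all $h$.

Take $h=h_m$ and $\phi=f*Q_h$, so that $h^2\phi''=\phi-f$. For a suitable $m$ with $m_1\le m\le C\eta^{-1/\gamma}$, we obtain
$$\|f-\phi\|=h^2\|\phi''\|\le\eta/9,\qquad h\ge c\eta^{1/\gamma-2}.$$

*Step 4: the subspaces.* Group the maps $\tau$ by their values at the ends of $I$. This gives at most $(1+2\Delta/h)^d$ groups, within each of which any two maps differ by at most $h$ on $I$. Since $\eta^{1/\gamma-2}\le\eta\le\Delta$, the number of groups obeys the stated bound.

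Fix $\tau_0$ in a group. For any $\tau$ in that group and $x\in I$,
$$\big|\phi(\tau x)-\phi(\tau_0x)-(\tau x-\tau_0x)\phi'(\tau_0x)\big|\le h\int_{-h}^h|\phi''(\tau_0x+t)|\,dt .$$
The slopes lie in $[1/2,2]$. So on $I$ the density $f^\tau$ is within $\|f-\phi\|+8h^2\|\phi''\|\le\eta$ of the span of $\phi(\tau_0x)$, $\phi'(\tau_0x)$ and $x\phi'(\tau_0x)$. $\square$

*Proof of theorem 3.* We treat the lower bounds first, then construct a pilot estimate for both upper bounds.

*Lower bounds.* For (a), fix $\theta\in(0,1)$ and put
$$\delta=\theta\sqrt{d(1/\gamma-3)\log n/n},\qquad m_*=\big\lfloor(A/(5\delta))^{1/\gamma}\big\rfloor,\qquad N=m_*/n .$$
Then $2d\log(N/\sqrt n)\sim d(1/\gamma-3)\log n$, so (6) holds. Apply lemmas 3 and 4, and let $\theta$ and $\sigma^2$ approach one. A single shape is obtained as in the proof of theorem 2, letting $\theta$ and $\sigma^2$ tend to one with the stage $i$.

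For (b), take $f_0=\varphi$. Two translates at distance $n^{-1/2}$ give $R_n\ge cn^{-1/2}$. For small $c_0$, no level-$\alpha$ test has power $1-\alpha$ at $\varphi(x)(1+c_0n^{-1/2}\sin x)$. The distance of this density from the normal family has order $n^{-1/2}$, because $\sin x$ is not a combination of the scores $x$ and $x^2-1$.

*A pilot estimate.* Let $f_0\in\mathcal D(\beta)$ and $\mathcal F=\mathcal F_d(f_0)$, and fix $\varepsilon\in(0,1)$. Split the first $\lfloor\varepsilon n\rfloor$ observations into two halves. Apply lemma 1 to one half and (3) to the other, with $m=\lceil n^{1/\gamma}\rceil$ and $t=\log n$. This gives $\hat f\in\mathcal F$ such that, for every $f\in\mathcal F$,
$$\mathbb P_f[H(\hat f,f)>r_n]\le3/n,\qquad r_n=C_\varepsilon\sqrt{\log n/n}.\tag{10}$$

*Upper bounds in* (a). Condition on $\hat f$, and let $\mathcal G=\{f\in\mathcal F:H(f,\hat f)\le r_n\}$. Apply lemma 5 with centre $\hat f$, $r=r_n$, $\mu=1/\log n$ and $\eta=n^{-1/2}$.

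By (1), outside $I$ all members of $\mathcal G$ are within $O(n^{-1/2})$ of $\hat f$. On $I$, the relevant part of each subspace has diameter $O(r_n)$, so it has an $\eta$-net of size $O((r_n/\eta)^3)$. Hence $\mathcal G$ splits into at most $M$ parts of $L_1$ diameter $O(n^{-1/2})$, where
$$2\log M=d(1/\gamma-3)\log n+O(\log\log n).\tag{11}$$
Let $Y_1,\dots,Y_k$ be the remaining observations, so that $k\ge(1-\varepsilon)n$, and let $P'$ be their empirical measure.

To test against $g$, pick $f_j$ in the $j$th part and put $B_j=\{f_j>g\}$. Accept if $P'(B_j)\ge f_j(B_j)-Cn^{-1/2}$ for some $j$. By (10) and Chebyshev's inequality, the level is at most $\alpha$ for large $C$ and $n$. By Hoeffding's inequality, the probability of acceptance under $g$ is at most
$$M\exp\Big(-\frac k2\big(D(g,\mathcal F)-2Cn^{-1/2}\big)_+^2\Big).$$
Thus $\rho_n(\mathcal F)\le\sqrt{2\log M/k}+O(n^{-1/2})$.

For the risk we adapt an argument of Yang & Barron (1999). Put any prior on a finite $n^{-2}$-net of $\mathcal G$, and let $j$ be the index of the part that contains $f$. The mutual information between $j$ and $(Y_1,\dots,Y_k)$ is at most $\log M$. By the chain rule, for some $i$ the information between $j$ and $Y_i$ given $Y_1,\dots,Y_{i-1}$ is at most $\log M/k$.

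Let $q$ be the conditional density of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $q_j$ be its conditional density given $j$ as well. Pinsker's inequality gives $\mathbb E\|q-q_j\|\le\sqrt{2\log M/k}$. Since $q_j$ is a mixture of members of the $j$th part, $\|q_j-f\|=O(n^{-1/2})$. The estimate $q$ shows that every Bayes risk is at most $\sqrt{2\log M/k}+O(n^{-1/2})$.

By the minimax theorem for finite parameter sets, the same bound holds for the minimax risk on the net. Passing from the net to $\mathcal G$, and then by (10) to $\mathcal F$, costs $O(1/n)$. Now use (11) and let $\varepsilon\to0$.

*Upper bounds in* (b). It suffices to treat $\gamma=1/3$ and large $n$. From the first half of the sample compute $\hat f$ as in (10). Compute also $\check f\in\mathcal F$ that minimizes, up to $1/n$, the Kolmogorov distance to the empirical distribution. With probability at least $7/8$, both $H(\hat f,f)\le r_n$ and $\check f$ is within Kolmogorov distance $r=Cn^{-1/2}$ of $f$. We work on this event.

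Let $\ell=\lceil\log_2\log n\rceil$. For $2\le j\le\ell$, let $I_j$ leave $\check f$-mass $2^{-j}$ on each side. Put $B_2=I_2$ and $B_j=I_j\setminus I_{j-1}$, so that $f(B_j)\le C2^{-j}$.

Outside $I_\ell$ use the estimate $\hat f$. This region has mass $O(1/\log n)$, so by (1) the error there is $O(n^{-1/2})$. For $B_j$, lemma 5 with centre $\check f$, $\mu=2^{-j}$ and $\eta=2^{-j}r$ supplies at most $C2^{10j}$ subspaces. Apply (2) to them with the second half of the sample. The conditional expected error on $I_\ell$ is at most
$$C\sum_{j=2}^{\ell}\Big(2^{-j}r+\sqrt{\frac{j2^{-j}}{n}}+\frac1n\Big)=O(n^{-1/2}).$$
So for every $n$ there is an estimate whose error is at most $C_1n^{-1/2}$ with probability at least $3/4$.

To bound the expected error we combine confidence sets, as in Devroye et al. (2016). For each $k\le n$, compute this estimate on $k$ disjoint blocks of size $\lfloor n/k\rfloor$. Let $\mathcal C_k$ consist of the members of $\mathcal F$ that are within $C_1\lfloor n/k\rfloor^{-1/2}$ of more than half of the $k$ estimates. This set has diameter at most $C\sqrt{k/n}$, and it contains $f$ with probability at least $1-e^{-k/8}$.

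Return a member of $\bigcap_{j=k}^n\mathcal C_j$, for the least $k$ that makes this set non-empty, or $f_0$ if there is none. For each $k\le n$, the error exceeds $C\sqrt{k/n}$ with probability at most $Ce^{-k/8}$. Hence the risk is $O(n^{-1/2})$. Lemma 2 gives the same order for $\rho_n$. $\square$

### 4.3. Unimodal shapes

For translation classes, unimodality restores a shape-free bound by a familiar argument. Two translates of a unimodal density cross once, so their $L_1$ distance is twice their Kolmogorov distance. The minimum Kolmogorov distance estimate and lemma 2 then give $R_n,\rho_n\le Cn^{-1/2}$ for all unimodal $f_0$.

An unknown scale destroys this bound. Let $F_0$ be the distribution function of $f_0$, and consider
$$g=2\,|2F_0-1|\,f_0 .\tag{12}$$
For symmetric $f_0$, this is the law of whichever of two independent draws has the larger absolute value. The transformation in corollary 5 of Cao & Lugosi (2005) maps $f_0$ and $g$ to a fixed pair of distinct densities. Their test of the simple hypothesis therefore detects $g$ with a sample size that does not depend on $f_0$.

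**Theorem 4**
*For every $n$ and $\varepsilon>0$ there is a scale mixture $f_0$ of centred normal densities with the following properties. The density* (12) *satisfies $D(g,\mathcal F_2(f_0))\ge1/2-\varepsilon$, and every level-$\alpha$ test of $\mathcal F_2(f_0)$ based on $n$ observations has power at most $\alpha+\varepsilon$ at some rescaling of $g$. Moreover, $\rho_n(\mathcal F_2(f_0))\ge1/2-\varepsilon$.*

*Proof.* We first work on the logarithmic scale. Let $p$ be the density of the Gumbel distribution function $P(y)=\exp(-e^{-y})$. The maximum of two draws from $p$ has density $q=2Pp=p(\cdot-\log2)$, and $\|q-p\|=1/2$.

Let $p_N$ be the density proportional to $p(y)(1+\cos Ny^2)$, and let $q_N$ be the density of the maximum of two draws from $p_N$. As $N\to\infty$, the distribution function of $p_N$ tends uniformly to $P$. Hence $\|q_N-q(1+\cos Ny^2)\|\to0$.

For distinct numbers $t_1,\dots,t_M$, put
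$$L=\frac1M\sum_{j=1}^M\prod_{i=1}^n\big(1+\cos N(y_i-t_j)^2\big).$$
By (4), under both $p^{\otimes n}$ and $q^{\otimes n}$,
$$\mathbb EL\to1,\qquad\operatorname{Var}L\to\frac{(3/2)^n-1}{M}.$$
Choose $M$ large, then the $t_j$ close to zero, and then $N$ large. Translation is continuous in $L_1$. So $p^{\otimes n}$ is approximated arbitrarily well by a mixture of $n$-fold products of translates of $p_N$. The same holds for $q^{\otimes n}$ and $q_N$. Since $q$ is a translate of $p$, the translation classes of $p_N$ and $q_N$ have mixtures that are arbitrarily close to each other.

We claim next that
$$\liminf_{N\to\infty}\inf_t\|q_N-p_N(\cdot-t)\|\ge\tfrac12,\qquad\liminf_{N\to\infty}\inf_t\|p-p_N(\cdot-t)\|\ge\tfrac12.\tag{13}$$
For the second bound, integrate the difference against $\cos N(y-t)^2$ and use (4). For the first, take any sequence $t_N$ and pass to a subsequence. If $t_N\to0$, the two laws converge weakly to $q$ and $p$, and total variation is lower semicontinuous. If $t_N$ stays away from zero, integrate against $\cos Ny^2$. By (4), the two integrals tend to $1/2$ and $0$. This proves (13).

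Now fix a large $N$. Let $f_0$ be the density of $X=Ze^{BY}$, where $Z$ is standard normal, $Y$ is independent of $Z$ with density $p_N$, and $B$ is a large constant. Let $g_0$ be defined in the same way from $p$. Put $\Lambda(x)=B^{-1}\log|x|$.

As $B\to\infty$, the densities of $\Lambda$ under $f_0$, $g$ and $g_0$ converge in $L_1$ to $p_N$, $q_N$ and $p$. In all three cases the sign of the observation is an independent fair coin, and rescaling the observation translates $\Lambda$. The mixtures above therefore give the bound on the power at some rescaling of $g$. They also show that no level-$\alpha$ test has power $1-\alpha$ at $g_0$.

It remains to bound the distances from $\mathcal F_2(f_0)$. Take any $s_B>0$ and $a_B\in\mathbb R$. Along a subsequence, $\Lambda(s_B)\to t$ and $\Lambda(a_B)\to y$ in $[-\infty,\infty]$. Since $Y$ has a bounded density, $|s_BX+a_B|$ is within a factor two of $\max(|s_BX|,|a_B|)$ with probability tending to one. Thus $\Lambda(s_BX+a_B)$ converges in law to $\max(Y+t,y)$.

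The absolutely continuous part of this limit is at most $p_N(\cdot-t)$, and it vanishes if $t$ is infinite. The distance of the limit from any density $v$ is therefore at least $\inf_t\|v-p_N(\cdot-t)\|$. Take $v=q_N$ and $v=p$. Lower semicontinuity and (13) show that, for large $N$ and then large $B$, both $g$ and $g_0$ are at distance at least $1/2-\varepsilon$ from $\mathcal F_2(f_0)$. $\square$
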